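# How Conservative Are Mean-Variance Models of Advance Purchase Contracts?

Claude

*Autonomous unpublished manuscript*

Xue, Li and Rujeerapaiboon evaluate an advance purchase contract by its worst-case expected cost when the mean and the variance of the demand are known. They propose a decision rule approximation of this cost, and they offer uncorrelatedness as a substitute for independence. We determine how much each step can lose when costs and moments are time-invariant, demands are real-valued and shortages are backlogged. Let $T$ be the horizon, let $h$ and $b$ be the holding and backlogging costs, and put $N=\min\{T,\sqrt{(h+b)/\min\{h,b\}}\}$. We first show that the worst-case ratio of the decision rule approximation is asymptotically $\frac12\ln N$. We then show that the worst-case ratio between the costs under uncorrelated and under independent demands is asymptotically $\pi^{-2}(\ln\ln N)^2$. This ratio is attained by pairwise independent two-point demands, so no safe model based on pairwise information can improve it. Finally, we prove that the first loss is avoidable: for fixed $\varepsilon$, a semidefinite program of size $T^{1+o(1)}$ approximates the uncorrelated model within a factor $1+\varepsilon$.

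*Keywords*: Inventory management; distributionally robust optimization; price of correlations.

## 1. Introduction

An inventory manager who signs an advance purchase contract fixes all deliveries before observing any demand. Forecast errors then accumulate, and the cost of the contract depends on how the demands of different periods move together. This dependence is usually the least known part of the demand distribution.

Xue et al. (2023) proposed two distributionally robust models for this situation. The first prescribes the mean and the variance of each demand. The second also requires the demands to be uncorrelated, and it is motivated as a proxy for independence. Their exact formulations have $2^T$ conic constraints. For both models, they therefore derived a polynomially-sized `L`-conservative approximation, which is nearly exact in their experiments but comes with no a priori guarantee.

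In this paper, we ask how far these results can be improved. A manager who faces independent demands and follows this approach incurs two losses. One comes from replacing independence by uncorrelatedness, and the other from solving the resulting model approximately. We measure both in terms of

$$N=\min\Big\{T,\ \sqrt{(h+b)/\min\{h,b\}}\Big\},$$

which is large only if the horizon is long and the costs are lopsided. Our main contributions, all for time-invariant costs and moments, are as follows.

- We show that the `L`-conservative approximation has worst-case ratio $(\frac12+o(1))\ln N$ in both models. The alternative `Q`-conservative approximation has an unbounded ratio already for four periods.
- We prove that the worst-case cost under uncorrelated demands is at most $(\pi^{-2}+o(1))(\ln\ln N)^2$ times that under independent demands.
- We construct a matching example in which the demands are non-negative, identically distributed and pairwise independent. Neither a better algorithm nor more pairwise information can remove this factor.
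- We give a conservative approximation of the uncorrelated model with ratio $1+\varepsilon$ and size $T^{1+o(1)}$ for every fixed $\varepsilon$.

Our upper bounds hold for every contract, and hence for the optimal contracts over any feasible set. Our lower bounds use particular contracts with a small purchasing cost. We do not claim that they are tight for the optimum over unrestricted orders.

### 1.1. Literature review

The mean-variance approach to inventory management originates with Scarf (1958). Decision rules in a lifted space, of which the `L`-conservative approximation is an instance, were developed by Bertsimas et al. (2019). The conservatism of bounding each period separately was discussed in the purely robust setting by Gorissen and den Hertog (2013). For general two-stage problems with uncertain right-hand sides, mean-covariance bounds are NP-hard to compute (Bertsimas et al. 2010), and Padmanabhan et al. (2021) identified tractable cases with partial correlation information. We are not aware of a published approximation ratio for the models of Xue et al. (2023).

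Agrawal et al. (2012) introduced the price of correlations, which compares arbitrary dependence with independence for fixed marginals. We instead compare two moment ambiguity sets with the same covariance matrix.

For this comparison, we borrow from the theory of orthogonal series. Rademacher (1922) and Menshov (1923) showed that the maximal partial sum of $n$ uncorrelated variables has a second moment at most $O(\ln^2 n)$ times their total variance. Narayanan (2018) showed that pairwise independent signs attain this order, using biased and balanced blocks similar to ours. The constant $1/\pi$ comes from the square root and the singular values of the summation matrix; see Mathias (1993) and Henzinger et al. (2023). An inventory cost, however, is a sum over periods and not a maximum. We show that it can imitate a maximum over about $\ln N$ periods, and no more.

The rest of the paper is organized as follows. Section 2 introduces the models. Section 3 analyzes the existing approximations, Section 4 compares uncorrelatedness with independence, and Section 5 develops the new approximation. Section 6 concludes. Two proofs are deferred to the appendix.

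**Notation:** We write $u^+=\max\{u,0\}$. Constants in $O(\cdot)$ are absolute. Except in the size bound $T^{1+o(1)}$, the symbol $o(1)$ refers to $N\to\infty$, uniformly in all other data. A *shock of size* $J>0$ equals $J$ with probability $1/(1+J^2)$ and $-1/J$ otherwise, so it has mean zero and variance one.

## 2. Mean-variance inventory models and a common benchmark

Given unit costs $c,h,b>0$ and an initial inventory $y_0$, a contract $\boldsymbol x\in\mathbb R^T_+$ has the expected cost

$$g(\boldsymbol x,\mathbb P)=c\mathbf 1^\top\boldsymbol x+\mathbb E_{\mathbb P}\sum_{t=1}^T\ell\Big(y_0+\sum_{s\le t}(x_s-\xi_s)\Big),\qquad \ell(y)=\max\{hy,-by\}.$$

Let $\mathcal P$ contain all distributions on $\mathbb R^T$ under which every $\xi_t$ has mean $\mu$ and variance $\sigma^2>0$. Let $\mathcal P^\perp$ and $\mathcal P^{\rm ind}$ be its subsets with uncorrelated and with mutually independent demands, respectively. The suprema of $g(\boldsymbol x,\cdot)$ over these three sets are denoted by $f(\boldsymbol x)\ge f^\perp(\boldsymbol x)\ge f^{\rm ind}(\boldsymbol x)$.

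In all proofs, we rescale so that $\sigma=1$ and $h+b=1$, and we write

$$z_t=\xi_t-\mu,\qquad S_t=\sum_{s\le t}z_s,\qquad a_t=y_0+\sum_{s\le t}(x_s-\mu),\qquad \Psi(\boldsymbol u)=\sum_{t=1}^T(u_t-a_t)^+.$$

Thus $a_t$ is the planned inventory, and $g=c\mathbf 1^\top\boldsymbol x+h\mathbf 1^\top\boldsymbol a+\mathbb E\,\Psi(\boldsymbol S)$. A capital $F$ denotes the corresponding cost without $c\mathbf 1^\top\boldsymbol x$.

It suffices to prove our upper bounds for $F$, and we do so for all $\boldsymbol a\in\mathbb R^T$. Negating $\boldsymbol a$ and $\boldsymbol z$ exchanges $h$ and $b$, so we may assume $h\le b$. Then $h\le N^{-2}$ and $1/b\le\min\{2,1+2N^{-2}\}$. For each of the three ambiguity sets and each of its members, Jensen's inequality and $\ell(y)\ge b(-y)^+$ give

$$F\ge\sum_t\ell(a_t)\qquad\text{and}\qquad F\ge b\,\mathbb E\,\Psi(\boldsymbol S).\tag{1}$$

We repeatedly use that, for $\alpha>0$ and $\eta\in(0,1)$,

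$$(u-\alpha)^+\le\frac{u^2}{4\alpha}\qquad\text{and}\qquad(u+w-\alpha)^+\le(u-(1-\eta)\alpha)^++\frac{w^2}{4\eta\alpha}.\tag{2}$$

We also need a *completion property*. If $\mathbf B$ has full row rank, any centered vector $\boldsymbol Y$ with covariance $\mathbf B\mathbf B^\top$ equals $\mathbf B\boldsymbol z$ under some distribution in $\mathcal P^\perp$. To see this, add to $\mathbf B^\top(\mathbf B\mathbf B^\top)^{-1}\boldsymbol Y$ an independent standard normal vector on $\ker\mathbf B$.

### 2.1. Closed form of the decision rule approximation

Each conic constraint in Theorems 4 and 10 of Xue et al. (2023) states that a quadratic function is non-negative. Read in this way, their `L`-conservative approximations $\overline f_{\mathtt L}$ of $f$ and $\overline f{}^\perp_{\mathtt L}$ of $f^\perp$ are

$$c\mathbf 1^\top\boldsymbol x+h\mathbf 1^\top\boldsymbol a+\sum_t\inf\big\{\mathbb E\,q_t(\boldsymbol z):\ q_t(\boldsymbol z)\ge(S_t-a_t)^+\ \ \forall\boldsymbol z\big\}.$$

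Here $q_t$ is a quadratic without cross terms for $\mathcal P$, and an arbitrary quadratic for $\mathcal P^\perp$. Both approximations turn out to be sums of Scarf's single-period bounds.

PROPOSITION 1. *Let $v_t=t^2$ for $\mathcal P$ and $v_t=t$ for $\mathcal P^\perp$. Then $\overline F_{\mathtt L}$ and $\overline F{}^\perp_{\mathtt L}$, respectively, equal $\sum_t(\ell(a_t)+\phi_t)$, where*

$$\frac{v_t}{4|a_t|+2\sqrt{v_t}}\ \le\ \phi_t=\frac{\sqrt{a_t^2+v_t}-|a_t|}2\ \le\ \min\Big\{\sqrt{v_t},\frac{v_t}{4|a_t|}\Big\}.$$

*Proof.* Let $r=\sqrt{a_t^2+v_t}$. For $\mathcal P^\perp$, the majorant $(S_t-a_t+r)^2/(4r)$ has expectation $(r-a_t)/2$. For $\mathcal P$, expand this square and replace $S_t^2$ by the larger $t\sum_{s\le t}z_s^2$ to obtain the same value.

Conversely, the centered variable $\zeta$ with values $a_t\pm r$ has variance $v_t$, and $\mathbb E(\zeta-a_t)^+=(r-a_t)/2$. We can arrange $S_t=\zeta$ by completion for $\mathcal P^\perp$, and by $\boldsymbol z=\mathbf 1\zeta/t$ for $\mathcal P$. The inequalities follow from $\phi_t=v_t/(2r+2|a_t|)$. □

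### 2.2. Cost of independent shocks

Fix $M\ge2$. We call period $t$ *thin* if $a_t<M\sqrt t$, *buffered* if $M\sqrt t\le a_t\le\sqrt{t/h}$, and *overstocked* otherwise. With $\mathcal B$ denoting the buffered periods, we define

$$\kappa_s=\max_{J>0}\frac1{J^2}\sum_{t\in\mathcal B,\,t\ge s}(J-a_t)^+,\qquad\rho=\sum_{t\text{ thin}}\sqrt t+\sum_{t\text{ overstocked}}\frac t{4a_t}.$$

The non-increasing sequence $\kappa_s$ measures the damage that one rare shock in period $s$ can do. All of our results for $\mathcal P^\perp$ use the next lemma as their upper-bound benchmark. It is proved in the appendix.

LEMMA 1. *We have that*

(i) $\sum_s\kappa_s\le(1+M^{-2})^2F^{\rm ind}/b$,

(ii) $\rho=O(M)F^{\rm ind}$,

(iii) $\displaystyle\sum_{t\in\mathcal B}\frac t{4a_t}\le\frac{1+\ln(4N)}{2(1-M^{-2})}\sum_s\kappa_s$.

## 3. Worst-case quality of the conservative approximations

THEOREM 1 **(Sharp ratio of the `L`-conservative approximation)**.

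(i) *There is a factor $\Lambda=\frac12\ln N+O(1+\sqrt{\ln N})$ such that, for all $\boldsymbol x\in\mathbb R_+^T$,*
$$\overline f_{\mathtt L}(\boldsymbol x)\le\Lambda f(\boldsymbol x)\qquad\text{and}\qquad\overline f{}^\perp_{\mathtt L}(\boldsymbol x)\le\Lambda f^{\rm ind}(\boldsymbol x)\le\Lambda f^\perp(\boldsymbol x).$$

(ii) *For all $T$ and $b\ge h$ with $N$ sufficiently large, there are $c,\mu,\sigma,y_0$ and $\boldsymbol x$ such that $\overline f_{\mathtt L}(\boldsymbol x)\ge(\frac12-o(1))\ln N\cdot f(\boldsymbol x)$. The same holds for $\overline f{}^\perp_{\mathtt L}$ and $f^\perp$.*

*Proof.* (i) Proposition 1 gives
$$\overline F{}^\perp_{\mathtt L}\le\sum_t\ell(a_t)+\rho+\sum_{t\in\mathcal B}\frac{t}{4a_t}.$$
The claim for $\mathcal P^\perp$ now follows from (1) and Lemma 1 with $M=2+\sqrt{\ln N}$. The claim for $\mathcal P$ is proved in the appendix.

(ii) We treat both models at once. Put $V=v_T$, $\delta=1/\ln N$, $m=\lfloor\delta T\rfloor$ and $\Delta=\delta N\sqrt V/T$. Let $a_{T+1-j}=j\Delta$ for $j=1,\dots,m$, and let $a_t=\Delta T/\delta$ in all earlier periods. This plan arises from non-negative orders if $y_0=0$ and $\mu\ge\Delta T/\delta$.

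We have $h\mathbf 1^\top\boldsymbol a\le N^{-2}T^2\Delta/\delta=\delta V/\Delta$. By (2), the earlier periods contribute at most $\delta V/(4\Delta)$ to $\mathbb E\Psi(\boldsymbol S)$. Moreover, $\mathbb E(S_T-S_{T+1-j})^2\le jV/T$. Using (2) with $\eta=\sqrt\delta$, the last $m$ periods therefore contribute at most

$$\mathbb E\sum_{j\ge1}\big(S_T-(1-\eta)j\Delta\big)^++\frac{mV}{4\eta\Delta T}\ \le\ \frac V{2(1-\eta)\Delta}+\frac{\eta V}{4\Delta}.$$

For small $c$, the exact worst-case cost is thus at most $(1+o(1))V/(2\Delta)$. On the other hand, let $q=\sqrt V/(2\Delta)=T/(2\delta N)\ge1$. Proposition 1 bounds the approximation from below by

$$\frac{(1-\delta)^2V}{4\Delta}\sum_{j=1}^m\frac1{j+q}\ \ge\ \frac{(1-\delta)^2V}{4\Delta}\ln(\delta^2N).$$

Dividing the two bounds completes the proof. □

REMARK 1. The `Q`-conservative approximation, Problem (10) of Xue et al. (2023), has no comparable guarantee. Take $T=4$, $y_0=0$ and $\boldsymbol x=(2\mu,0,2\mu,0)$. In their notation, the constraints with $k=3$ imply $\alpha\ge\sum_t\lambda_t^3$, $\gamma_t\ge0$ and
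$$\lambda^3_t+\beta_t\mu+\gamma_t\mu^2\ge(x_t-\mu)\sum_{s\ge t}e_s$$
for both $\boldsymbol e=(h,h,h,-b)$ and $\boldsymbol e=(-b,h,h,h)$. Use the second vector for $t=3$ and the first otherwise. Summing gives $\overline f_{\mathtt Q}(\boldsymbol x)\ge(4c+3h+b)\mu$, whereas $f(\boldsymbol x)\to(4c+2h)\mu$ as $\sigma\downarrow0$. The ratio is unbounded as $b$ grows. □

## 4. Uncorrelatedness as a substitute for independence

### 4.1. Upper bound

We use the Rademacher–Menshov inequality in the following known form, and we recall its short proof.

LEMMA 2. *If $Z_1,\dots,Z_n$ are centered and uncorrelated and $\gamma=2+\pi^{-1}\ln n$, then $\mathbb E\max_k(Z_1+\dots+Z_k)^2\le\gamma^2\sum_j\mathbb EZ_j^2$.*

*Proof.* The Taylor coefficients $r_k=\binom{2k}k4^{-k}$ of $(1-u)^{-1/2}$ satisfy $r_k^2\le1/(\pi k)$ for $k\ge1$. Let $\mathbf R$ be the lower triangular matrix with entries $r_{i-j}$. Its rows and columns have squared norms at most $\gamma$, and $\mathbf R^2\boldsymbol Z$ is the vector of partial sums. Each squared partial sum is hence at most $\gamma\|\mathbf R\boldsymbol Z\|^2$, and $\mathbb E\|\mathbf R\boldsymbol Z\|^2\le\gamma\sum_j\mathbb EZ_j^2$. □

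THEOREM 2. *We have that $f^\perp(\boldsymbol x)\le(\pi^{-2}+o(1))(\ln\ln N)^2f^{\rm ind}(\boldsymbol x)$ for all $\boldsymbol x\in\mathbb R^T_+$.*

*Proof.* Let $n=\lceil1+\ln N\rceil$, take $\gamma$ from Lemma 2, and set $M=\gamma$ and $\eta=1/\gamma$. Applying Proposition 1 to the periods outside $\mathcal B$, we obtain from (1) and Lemma 1(ii) that

$$F^\perp\le O(\gamma)F^{\rm ind}+\sup_{\mathcal P^\perp}\mathbb E\sum_{t\in\mathcal B}(S_t-a_t)^+.\tag{3}$$

Define $s_0=0$, $s_1=1$ and $s_{i+1}=s_i+\lceil\eta s_i\rceil$. Split each block $[s_i,s_{i+1})\cap[1,T]$ into at most $n$ cells of at most $\lceil\eta s_i/n\rceil$ consecutive periods. Let $\tau(t)$ be the first period in the cell of $t$, so that $t-\tau(t)\le t/n$.

Let $Y_i$ be the maximum of $|S_{\tau(t)}|$ over block $i$. The increments within this block have total variance at most $\eta s_i$. Lemma 2 and Minkowski's inequality therefore give $\mathbb EY_i^2\le(1+\sqrt\gamma)^2s_i$. By (2) and the definition of $\kappa_{s_i}$,

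$$\mathbb E\sum_{t\in\mathcal B}(S_t-a_t)^+\le\sum_i\frac{\kappa_{s_i}\mathbb EY_i^2}{1-\eta}+\frac\gamma n\sum_{t\in\mathcal B}\frac t{4a_t}.\tag{4}$$

Since $s_i\le(1+\gamma)(s_i-s_{i-1})$ and $\kappa_s$ is non-increasing, we have $\sum_is_i\kappa_{s_i}\le(1+\gamma)\sum_s\kappa_s$. By Lemma 1(iii), the last term in (4) is $O(\gamma)\sum_s\kappa_s$. Hence (4) is at most $(\gamma^2+O(\gamma^{3/2}))\sum_s\kappa_s$. Lemma 1(i) and (3) complete the proof, as $\gamma=\pi^{-1}\ln\ln N+O(1)$. □

### 4.2. A matching example

The contract below has almost $\ln N$ windows whose safety stocks lie on widely separated scales. A persistent shock is efficient against only one of these scales. Uncorrelated demands can attack every window with a separate transient shock of the right size.

THEOREM 3 **(Limit of pairwise information)**. *Let $\mu=\sigma=1$ and $y_0=0$. For all $T$ and $b\ge h$ with $N$ sufficiently large, there are $c>0$, a contract $\boldsymbol x^0\in\mathbb R_+^T$ and a distribution $\mathbb P^0$, under which the demands are pairwise independent and uniform on $\{0,2\}$, such that*

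$$\min_{\mathbf 0\le\boldsymbol x\le\boldsymbol x^0}g(\boldsymbol x,\mathbb P^0)\ \ge\ (\pi^{-2}-o(1))(\ln\ln N)^2f^{\rm ind}(\boldsymbol x^0).$$

*Proof.* *Step 1 (The contract).* Set

$$K=\Big\lfloor\frac{\ln N}{(\ln\ln N)^2}\Big\rfloor,\quad n=\Big\lfloor\frac TK\Big\rfloor,\quad m=\Big\lfloor\frac n{K^K}\Big\rfloor,\quad A_k=K^k\sqrt T,\quad\kappa=\frac m{4\sqrt T}.$$

Then $K^K=N^{o(1)}$ and $\ln K\sim\ln\ln N$. As $T\ge N$, we also have $m\sim TK^{-K-1}$.

Divide the first $Kn$ periods into $K$ blocks of length $n$. Window $k$ consists of the first $mK^k=4\kappa A_k$ periods of block $k$. Let $\hat a_t=A_k$ in window $k$, and let $\hat a_t=A_{K+2}$ outside the windows. Define $a_0=0$ and
$$a_t=\max\{\hat a_t,a_{t-1}-1\},\qquad x^0_t=1+a_t-a_{t-1}\ge0.$$
Then $\hat a_t\le a_t\le A_{K+2}$. Moreover, $a_t=A_k$ in all but at most $A_{K+2}=o(m)$ periods of window $k$.

*Step 2 (Independent demands).* We have $h\mathbf 1^\top\boldsymbol a\le N^{-2}TA_{K+2}=o(\kappa T)$. By (2), the periods outside the windows contribute at most $T^2/(4A_{K+2})=O(\kappa T/K)$. The windows contribute at most $\mathbb E\psi(\max_tS_t)$, where
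$$\psi(y)=\sum_{k=1}^KmK^k(y-A_k)^+.$$
If $k\le K$ is the largest index with $A_k<y$, then

$$\psi(y)\le\kappa y^2+\frac{mK^ky}{K-1}\le\Big(1+\frac4{K-1}\Big)\kappa y^2.\tag{5}$$

Let $u=\sqrt{KT}$. Cantelli's inequality gives $\mathbb P(S_T-S_t\ge-u)\ge K/(K+1)$. As in Ottaviani's inequality, we condition on the first period with $S_t>y$ and use independence to get
$$\mathbb P(\max_tS_t>y)\le(1+1/K)\,\mathbb P(S_T+u>y).$$
Hence $\mathbb E\psi(\max_tS_t)\le(1+1/K)\,\mathbb E\psi(S_T+u)$. Whenever $\psi(S_T+u)>0$, we have $S_T+u>A_1=\sqrt Ku$, and thus $S_T+u\le S_T/(1-K^{-1/2})$. By (5), and for small $c$,

$$f^{\rm ind}(\boldsymbol x^0)\le(1+o(1))\kappa T.\tag{6}$$

*Step 3 (The distribution).* Let $\mathbf C$ be the $K\times K$ lower triangular matrix of ones. Its singular values are $1/\big(2\sin\frac{(2j-1)\pi}{4K+2}\big)$ for $j=1,\dots,K$; see Henzinger et al. (2023). Since $\sin y\le y$, their sum is at least $\pi^{-1}K\ln K$. The singular value decomposition thus yields an orthogonal matrix $\mathbf O$ such that $d_k=(\mathbf C\mathbf O)_{kk}$ satisfies

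$$\frac1K\sum_k(d_k-1)\ge D,\qquad\text{where } D=\pi^{-1}\ln K-1>0.\tag{7}$$

Let $\zeta_1,\dots,\zeta_K$ be independent shocks of sizes $J_k=2A_k/(D\sqrt{n-1})$, and put $\boldsymbol w=\sqrt{n-1}\,\mathbf O\boldsymbol\zeta$. We have $J_1\to\infty$ and $J_K=N^{o(1)}$. For large $N$, this gives $|w_k|\le\sqrt{nK}J_K\le n-3$.

Given $\boldsymbol w$, we round its components independently. Write $w_k=\lambda+\delta$, where $\lambda$ is an integer of the same parity as $n$ and $|\delta|\le1$. Let $Z_k=\lambda\pm2$ with probabilities $(1\pm\delta)^2/8$, and let $Z_k=\lambda$ otherwise. Then $|Z_k|\le n$, and $Z_k$ has conditional mean $w_k$ and conditional variance one. It follows that $\mathbb E\boldsymbol Z=\mathbf 0$ and $\mathbb E\boldsymbol Z\boldsymbol Z^\top=n\mathbf I$.

Given $\boldsymbol Z$, fill each block $k$ independently with a uniformly random sequence of signs $z_t=\pm1$ that sums to $Z_k$. Use independent fair signs after period $Kn$. All signs are centered. Signs in different blocks $k,l$ have covariance $\mathbb EZ_kZ_l/n^2=0$. Signs in the same block are exchangeable and $\mathbb EZ_k^2=n$, so they too are uncorrelated. Uncorrelated fair signs are pairwise independent. We let $\mathbb P^0$ be the law of $\mathbf 1+\boldsymbol z$.

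*Step 4 (Cost under $\mathbb P^0$).* For $t$ in block $k$, we have $\mathbb E[S_t\mid\boldsymbol\zeta]=(\mathbf C\boldsymbol w)_k-\theta_tw_k$ with a deterministic $\theta_t\in[0,1]$. The shocks are independent and centered, and $|O_{kk}|\le1$. Therefore
$$\mathbb E[S_t\mid\zeta_k=J_k]\ge\sqrt{n-1}\,J_k(d_k-1)=2A_k(d_k-1)/D.$$
Jensen's inequality on the event $\{\zeta_k=J_k\}$ now yields

$$\mathbb E\Psi(\boldsymbol S)\ge(1-o(1))\sum_{k=1}^K\frac{mK^kA_k}{J_k^2}\Big(\frac{2(d_k-1)}D-1\Big)^+\ge(1-o(1))\,\kappa TD^2.$$

The last step uses $mK^kA_k/J_k^2=\kappa D^2(n-1)$ and (7). Ordering less than $\boldsymbol x^0$ can only increase the backlog, so every $\boldsymbol x\le\boldsymbol x^0$ costs at least $b\,\mathbb E\Psi(\boldsymbol S)$. As $b=1-o(1)$, a comparison with (6) completes the proof. □

Since $\mathbb P^0\in\mathcal P^\perp$, Theorem 2 is sharp. It is sharp for the optimal values as well when the supplier has capacities $\boldsymbol x^0$.

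**Managerial insight:** The distribution $\mathbb P^0$ has the same one- and two-period marginals as independent fair coin tosses on $\{0,2\}$. A model that is safe against everything consistent with this information must accept the factor in Theorem 3. Conversely, Theorem 2 shows that imposing full independence can never gain more than this very slowly growing factor.

## 5. An approximation scheme for uncorrelated demands

We now show that, for $\mathcal P^\perp$, the loss in Theorem 1 can be removed. We merge the $2^T$ scenarios into a small number of patterns, and we cut the horizon with the shifting technique of Hochbaum and Maass (1985).

THEOREM 4. *For $T\ge3$ and $\varepsilon\in(0,1)$, there is an explicit semidefinite minimization problem of size $T\exp\big(O(\varepsilon^{-5}\sqrt{\ln T}\ln\ln T)\big)$, in which $\boldsymbol x$ enters affinely, whose optimal value satisfies $f^\perp(\boldsymbol x)\le\overline f_\varepsilon(\boldsymbol x)\le(1+\varepsilon)f^\perp(\boldsymbol x)$ for all $\boldsymbol x\in\mathbb R_+^T$.*

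*Proof.* *Step 1 (Patterns).* For $\eta\in(0,\frac12]$, put
$$n=\lceil\eta^{-2}(1+\ln T)\rceil,\qquad r=\lceil\sqrt n/\eta\rceil,\qquad q=\lceil\eta^{-2}\rceil.$$
Consider the blocks $I_i=[2^i,2^{i+1})\cap[1,T]$. Each shift $\omega\in\{0,\dots,q-1\}$ divides them into groups of consecutive blocks, with a new group starting at $i=0$ and at every $i\equiv\omega\pmod q$.

Fix a shift and a block $I=I_i$. Split $I$ into at most $n$ cells of at most $\lceil2^i/n\rceil$ consecutive periods. Let $\tau_1<\tau_2<\cdots$ be their first periods, and let $\tau(t)$ be the first period in the cell of $t$. Let $\tau_0$ be the last period before the group of $I$, with $S_0=0$. Put $Z_j=S_{\tau_j}-S_{\tau_{j-1}}$.

A *pattern* consists of a number $k\le T$ in $\{0,1,1+\eta,(1+\eta)^2,\dots\}$ and integers $r=\nu_1\ge\nu_2\ge\dots\ge0$, one per cell, for which the polytope

$$\mathcal E_{k,\boldsymbol\nu}=\Big\{\boldsymbol e\in[0,1]^I:\ \mathbf 1^\top\boldsymbol e=k,\ \ \Big|\sum_{t\ge\tau_j}e_t-\frac{k\nu_j}r\Big|\le\frac kr\ \ \forall j\Big\}$$

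is non-empty. A block has $O(\eta^{-1}n^r\ln T)$ patterns, and they do not depend on $\boldsymbol x$. Let $\Psi_\omega$ be the sum over all blocks of

$$\max_{k,\boldsymbol\nu}\Big\{\frac kr\sum_j\nu_jZ_j+\max_{\boldsymbol e\in\mathcal E_{k,\boldsymbol\nu}}\Big(-\sum_{t\in I}e_ta_t\Big)\Big\},\tag{8}$$

and define $\widetilde G=q^{-1}\sum_\omega\sup_{\mathcal P^\perp}\mathbb E\Psi_\omega$.

*Step 2 (Pathwise error).* Define $\boldsymbol W=\boldsymbol W'+\boldsymbol W''$ on each block by
$$\eta W'_t=|S_t-S_{\tau(t)}|,\qquad\eta W''_t=|S_{\tau_0}|+\frac1r\sum_{j\ge2}|Z_j|.$$
We have $\sum_te_t(S_{\tau(t)}-S_{\tau_0})=\sum_jZ_j\sum_{t\ge\tau_j}e_t$. Hence every $\boldsymbol e\in\mathcal E_{k,\boldsymbol\nu}$ satisfies
$$\Big|\frac kr\sum_j\nu_jZ_j-\sum_te_tS_t\Big|\le\eta\sum_te_tW_t.$$
Moreover, every $\boldsymbol e\in\{0,1\}^I$ lies in some $\mathcal E_{k,\boldsymbol\nu}$ after multiplication by a factor in $[(1+\eta)^{-1},1]$. Since $\sum_{t\in I}u_t^+=\max_{\boldsymbol e\in[0,1]^I}\boldsymbol e^\top\boldsymbol u$, we conclude that

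$$(1+\eta)^{-1}\Psi(\boldsymbol S-\eta\boldsymbol W)\le\Psi_\omega\le\Psi(\boldsymbol S+\eta\boldsymbol W).\tag{9}$$

*Step 3 (Cost of the error).* We claim that
$$\Gamma=q^{-1}\sum_\omega\sup_{\mathcal P^\perp}\mathbb E\Psi(\boldsymbol W)=O(F^\perp).$$
For $t\in I_i$, every distribution in $\mathcal P^\perp$ satisfies
$$\mathbb E(W_t')^2\le\frac t{1+\ln T},\qquad\mathbb E(W_t'')^2\le2\eta^{-2}\Big(\tau_0+\frac{n2^i}{r^2}\Big).$$
The average of $\tau_0$ over the shifts is at most $2^{i+1}/q$. The second bound therefore averages to at most $6\cdot2^i$.

Take $M=2$ and use

$$(W_t-a_t)^+\le\begin{cases}2\ell(a_t)+\sqrt t+W_t^2/\sqrt t&\text{if $t$ is thin},\\ W_t^2/(4a_t)&\text{if $t$ is overstocked},\\ (W_t')^2/(2a_t)+\frac12(2W_t''-a_t)^+&\text{if $t$ is buffered}.\end{cases}$$

The first two cases contribute $O(F^{\rm ind})$ to $\Gamma$ by (1) and Lemma 1(ii). So do the terms $(W'_t)^2/(2a_t)$, by Lemma 1(i) and (iii). As $W''_t$ is constant on $I_i$, the remaining terms of this block sum to at most $2\kappa_{2^i}(W''_t)^2$. Finally, $\sum_i2^i\kappa_{2^i}\le2\sum_s\kappa_s=O(F^{\rm ind})$. The claim follows.

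*Step 4 (Accuracy).* Let $G(\lambda)=\sup_{\mathcal P^\perp}\mathbb E\Psi(\lambda\boldsymbol S)$. For $\lambda'\ge\lambda>0$, multiply $\boldsymbol z$ by $\lambda'/\lambda$ on an independent event of probability $(\lambda/\lambda')^2$, and by zero otherwise. This preserves membership in $\mathcal P^\perp$. As $\Psi\ge0$, it follows that $G(\lambda')\le(\lambda'/\lambda)^2G(\lambda)$.

By convexity,
$$\Psi(\boldsymbol S+\eta\boldsymbol W)\le(1-\eta)\Psi\Big(\frac{\boldsymbol S}{1-\eta}\Big)+\eta\Psi(\boldsymbol W),$$
$$(1+\eta)\Psi\Big(\frac{\boldsymbol S}{1+\eta}\Big)\le\Psi(\boldsymbol S-\eta\boldsymbol W)+\eta\Psi(\boldsymbol W).$$
Combining these facts with (9) gives
$$\widetilde G\le\frac{G(1)}{1-\eta}+\eta\Gamma\qquad\text{and}\qquad\frac{G(1)}{1+\eta}\le(1+\eta)\widetilde G+\eta\Gamma.$$
By (1), $G(1)\le2F^\perp$. Hence $|\widetilde G-G(1)|\le C\eta F^\perp$ for an absolute constant $C\ge1$. With $\eta=\varepsilon/(4C)$, the function
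$$\overline f_\varepsilon(\boldsymbol x)=c\mathbf 1^\top\boldsymbol x+\frac{h\mathbf 1^\top\boldsymbol a+\widetilde G}{1-C\eta}$$
has the required accuracy.

*Step 5 (Conic representation).* For a fixed shift, different groups involve disjoint sets of demands. Their worst cases can be combined independently, so the supremum splits over the groups.

A group depends on the demands only through the vector $\boldsymbol Y$ of increments of $\boldsymbol S$ between its successive grid points, starting at $\tau_0$. This vector has at most $qn$ components and a known covariance matrix $\boldsymbol\Sigma\succ\mathbf 0$. By completion, every centered law with this covariance occurs.

The cost of a group has the form $\max_p\{\boldsymbol g_p^\top\boldsymbol Y+o_p(\boldsymbol a)\}$, where $p$ selects one pattern per block. By strong duality for moment problems (Shapiro 2001), its worst-case expectation is

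$$\min_{\alpha,\boldsymbol\beta,\mathbf Q}\left\{\alpha+\operatorname{tr}(\mathbf Q\boldsymbol\Sigma):\ \begin{bmatrix}\mathbf Q&\frac12(\boldsymbol\beta-\boldsymbol g_p)\\ \frac12(\boldsymbol\beta-\boldsymbol g_p)^\top&\alpha-o_p(\boldsymbol a)\end{bmatrix}\succeq\mathbf 0\ \ \forall p\right\}.$$

Each $o_p(\boldsymbol a)$ is a sum of the linear programming values in (8). Dualizing these programs makes all constraints affine in $\boldsymbol a$. The total size is $T\cdot(qn)^{O(1)}\cdot\big(O(\eta^{-1}n^r\ln T)\big)^q$, which is within the stated bound. □

Because $\boldsymbol x$ enters affinely, the same program can optimize the contract over any semidefinite representable feasible set. Its size is near-linear only asymptotically, and we do not propose it as a practical method.

## 6. Conclusions

We determined two worst-case ratios for advance purchase contracts with time-invariant data, including their leading constants. Solving the uncorrelated model by decision rules can lose a factor of $\frac12\ln N$, and this loss can be reduced to $1+\varepsilon$. Replacing independence by uncorrelatedness can lose a factor of $\pi^{-2}(\ln\ln N)^2$, and no safe model based on pairwise information avoids it. A small formulation with a constant ratio for the uncorrelated model would be a useful next step.

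## Appendix: Omitted proofs

*Proof of Lemma 1.* (i) Let $J_s\ge M$ attain $\kappa_s$, with $J_s=M$ if $\kappa_s=0$. Put $\theta=1+M^{-2}$. Let $z_s$ be independent shocks of sizes $\theta J_s$, and let $\chi_s$ be the indicator of $z_s>0$.

Fix $t\in\mathcal B$, and let $\mathcal S=\{s\le t:J_s>a_t\}$. The negative values of $z_s$, $s\in\mathcal S$, have total magnitude at most $t/a_t\le(\theta-1)a_t$. Jensen's inequality lets us drop the shocks outside $\mathcal S$, so

$$\mathbb E(S_t-a_t)^+\ge\theta\,\mathbb E\Big(\sum_{s\in\mathcal S}J_s\chi_s-a_t\Big)^+\ge\sum_{s\le t}\frac{\theta(J_s-a_t)^+}{1+\theta^2J_s^2}\ge\sum_{s\le t}\frac{(J_s-a_t)^+}{\theta^2J_s^2}.$$

Summing over $t\in\mathcal B$ and using (1) proves (i).

(ii) The argument for (i) remains valid for any set of periods if each $a_t$ is replaced by a number $\alpha_t\ge\max\{a_t,M\sqrt t\}$. Apply it to the thin periods with $\alpha_t=M\sqrt t$, and bound the $s$-th maximum from below by choosing $J=4M\sqrt s$.

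A thin period $t$ then contributes at least $1/(8M\sqrt t)$ for each integer $s\in[t/4,t]$, and there are at least $3t/4$ such integers. Hence $\sum_{t\text{ thin}}\sqrt t=O(M)F^{\rm ind}$. An overstocked period satisfies $t/(4a_t)\le\ell(a_t)/4$, so (1) covers the rest of $\rho$.

(iii) Fix $s$, and suppose that $\mathcal A=\mathcal B\cap[s,M^2s]$ has $k\ge1$ elements. The smallest and largest values $\underline a,\overline a$ of $a_t$ on $\mathcal A$ satisfy $\overline a/\underline a\le h^{-1/2}$.

Let $\psi(J)=\sum_{t\in\mathcal A}(J-a_t)^+$ and $\kappa=\max_J\psi(J)/J^2\le\kappa_s$. Testing $J=2\underline a$ and $J=2\overline a$ and using (2), we get
$$\max\Big\{\frac1{4\underline a},\frac k{4\overline a}\Big\}\le\kappa\le\frac k{4\underline a}.$$
Thus $J_0=k/\kappa$ lies in $[\underline a,4N\underline a]$. Since $\psi(J)\le\min\{\kappa J^2,kJ\}$,

$$\sum_{t\in\mathcal A}\frac1{2a_t}=\int_{\underline a}^\infty\frac{\psi(J)}{J^3}\,\mathrm dJ\le\kappa\ln\frac{J_0}{\underline a}+\frac k{J_0}\le\kappa_s(1+\ln(4N)).$$

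Now sum over $s$. Each $t\in\mathcal B$ is counted at least $(1-M^{-2})t$ times, which proves (iii). □

*Proof of Theorem 1(i) for $\mathcal P$.* Let $M=2+\sqrt{\ln N}$, and classify the periods as in Section 2.2 with $t$ in place of $\sqrt t$.

Overstocked periods satisfy $\phi_t\le\ell(a_t)/4$. If all $z_s$ equal one shock of size $2M$, every thin period has $\mathbb E(S_t-a_t)^+\ge Mt/(1+4M^2)$. Thus $\sum_{t\text{ thin}}\phi_t=O(M)F$ by (1). It remains to bound $\sum_{t\in\mathcal B}t^2/(4a_t)$.

Put
$$H=\frac{\big(1+\sqrt{(\ln N)/2}\big)^2}{1-M^{-2}},\qquad p_t=\frac{t^2}{4Ha_t^2}\le M^{-2}\quad(t\in\mathcal B).$$
For $u\in(0,1)$, let $n_s(u)$ count the periods $t\in\mathcal B$ with $t\ge s$ and $p_t\ge u$. Write $\|n_s\|$ for its $L^2$-norm.

Suppose that there are $k\ge1$ buffered periods $t\ge s$, and let $\underline p,\overline p$ be the extremes of their $p_t$. Then $u_0=\|n_s\|^2/k^2$ satisfies $\max\{\underline p,\overline p/k^2\}\le u_0\le\overline p$. As $\overline p/\underline p\le1/h$ and $k\le T$, we get $\overline p/u_0\le N^2$. The Cauchy–Schwarz inequality on $[u_0,\overline p]$ gives

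$$\sum_{t\in\mathcal B,\,t\ge s}\sqrt{p_t}=\int_0^{\overline p}\frac{n_s(u)}{2\sqrt u}\,\mathrm du\le k\sqrt{u_0}+\|n_s\|\sqrt{(\ln N)/2}\le\sqrt{H\operatorname{Var}n_s(U)}.$$

Here $U$ is uniform on $(0,1)$, and the last step uses $(\mathbb E\,n_s(U))^2\le\overline p\,\|n_s\|^2$.

Let $z_s$ be $n_s(U)$ standardized to mean zero and variance one, or any shock if $n_s$ vanishes. This defines a distribution in $\mathcal P$. Since $\Psi(\boldsymbol S)\ge\sum_{t\in\mathcal B}\mathbb 1\{U\le p_t\}(S_t-a_t)$,

$$\mathbb E\Psi(\boldsymbol S)\ge\sum_s\sqrt{\operatorname{Var}n_s(U)}-\sum_{t\in\mathcal B}a_tp_t\ge\sum_{t\in\mathcal B}\Big(t\sqrt{p_t/H}-a_tp_t\Big)=\frac1H\sum_{t\in\mathcal B}\frac{t^2}{4a_t}.$$

By (1) and Proposition 1, $\overline F_{\mathtt L}\le(H/b+O(M))F$. This factor is $\frac12\ln N+O(1+\sqrt{\ln N})$. □
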